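# ONE GREEDY STEP CAN FULLY OVERFIT A TRAJECTORY IN SOFTMAX IN-CONTEXT POLICY IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a frozen softmax evaluator overfits the context that it reuses for greedy policy improvement. The answer depends on whether the transitions form a trajectory. With $N$ transitions per state–action pair and effective horizon $B$, the empirical value of a fixed policy has error $\widetilde O(\sqrt{B^3/N})$. Uniformity over all policies costs a further factor $\sqrt{|\mathcal S|}$. We construct two-action tasks, with uniform coverage and constant mixing time, on which the policy produced by one greedy step pays this entire factor. Softmax normalization exposes visit counts to the greedy step, and the counts of a trajectory reveal its transition noise. Independent transitions behave differently. After $j$ rounds of depth $L$, their error depends only logarithmically on the number of states, for arbitrary evaluator parameters. Without clipping it is $\widetilde O(\sqrt{B^3jL/N})$. The same bounds hold for a trajectory thinned to equal counts, and a second construction shows that the factor $jL$ is then necessary. Consequently, deleting a ninth of a rapidly mixing context can reduce the critic's error by a factor polynomial in the number of states.

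## 1 INTRODUCTION

In-context reinforcement learning adapts to a task by computing on a stored record while the network weights stay frozen. Softmax attention can carry out temporal-difference (TD) evaluation on such a record (Xie et al., 2026). Anonymous (2026) trains an evaluator of this kind and calls it inside a greedy improvement loop, with one trajectory serving every round. Each policy after the first is therefore evaluated on the data that selected it. This raises a statistical question: how much of the record's noise can the loop build into its own policies?

Anonymous (2026) handles the dependence by a union bound over all $|\mathcal A|^{|\mathcal S|}$ deterministic policies. There are good reasons to expect this to be wasteful. The algorithm visits only a few policies. In each evaluator loop, the outcomes observed at a state–action pair are compressed into one average TD error. A rapidly mixing trajectory is also usually as good as an independent sample.

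We show that the union bound is wasteful for independent transitions and tight for trajectories. The difference comes from the softmax denominator. At any finite score gap, a pair that occurs more often receives a slightly larger step size. At any finite depth, this changes the critic slightly, and greedification can turn a slight change into a different action. Along a trajectory, entries to a state balance exits from it. The loop can therefore learn where a random transition went by counting visits to other pairs, and it can do so at all destinations at once.

**Our Contributions.** We prove three results.

**Full overfitting after one round.** On a trajectory, the first improved policy can have evaluation error of order $\sqrt{B^3|\mathcal S|/N}$. This matches our upper bound for the worst policy, up to an absolute constant. It holds at every finite score gap above the threshold of Anonymous (2026), including at depths that make truncation error negligible.

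**A separation from independent transitions.** When counts carry no information about outcomes, the number of states enters only through a logarithm. The guarantee covers every intermediate policy and every learned checkpoint. Thinning a trajectory to equal counts restores it.

**The statistical price of depth.** On a thinned record, the teacher's worst-case squared error in round $j\le B$ is $B^3jL/N$, up to a logarithm. Additional loops thus have a statistical cost even after the value estimates have numerically converged.

## 2 RELATED WORK

Table 1 organizes earlier results by the policies whose evaluation error they control.

| Work | Policies and data | Proved guarantee |
|---|---|---|
| Li et al. (2020a) | Fixed policy; independent samples | Error $\widetilde O(\sqrt{B^3/N})$ |
| Agarwal et al. (2020) | Empirical optimum; independent samples | Minimax sample complexity |
| Yin & Wang (2021) | Near the empirical optimum; episodes | No extra state factor in the leading term |
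| Yin & Wang (2021) | All policies; episodes | Extra state factor necessary for model-based estimators |
| Anonymous (2026) | Softmax iterates; trajectory | Upper bound through all policies |
| This work | Softmax iterates; trajectory | Extra state factor attained in one round |
| This work | Softmax iterates; thinned trajectory | Squared error $\widetilde\Theta(B^3jL/N)$ |

Table 1: Guarantees for fixed and data-dependent policies under different sampling models.

**Uniform policy evaluation.** The closest lower bound is that of Yin & Wang (2021). It takes a supremum over policies, so the bad policy may be chosen with knowledge of the estimation error. Ours is produced by a specified algorithm that never sees the true kernel. Our upper bound develops an idea of Agarwal et al. (2020), who represent the influence of one state on the empirical optimum by a scalar. We use one scalar per loop. The horizon dependence comes from a total-variance argument in the manner of Azar et al. (2013).

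**Dependent samples.** Markov sampling can cost a mixing-time factor in regression (Nagaraj et al., 2020). For asynchronous Q-learning, mixing enters a burn-in term (Li et al., 2020b). Our separation occurs at constant mixing time and persists as the record grows. Li et al. (2024) subsample trajectories to obtain independence in their analysis of offline learning. For the softmax evaluator, such subsampling changes the actual rate. We use the stack representation of Markov samples described by Billingsley (1961).

**Adaptive data analysis.** Bounding overfitting by counting possible outputs is a standard method (Dwork et al., 2015). We count clipping patterns layer by layer, following Bartlett et al. (1998). Both lower bounds combine many weak correlations with the noise, as in the boosting attack of Blum & Hardt (2015). The new step is to make the prescribed evaluator and greedy rule carry out such an attack. Our first construction also uses potential-based rewards (Ng et al., 1999).

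## 3 SETUP AND ALGORITHM

Consider a finite Markov decision process (MDP) with $n=|\mathcal S||\mathcal A|\ge2$ state–action pairs, discount $\gamma\in(0,1)$, and $B=1/(1-\gamma)$. Each visit to a pair $x$ produces a fresh *outcome* $(R,S')$ from a fixed law, with $|R|\le1$. The reward may depend on the successor. Target policies are deterministic and stationary. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

For a record of $m$ transitions, let $N_x$ count those leaving $x$. Write $\widehat\mu_x=N_x/m$, and let $\widehat{\mathbb E}_x$ average over their outcomes. These averages define an empirical MDP, in which an unvisited pair is a zero-reward self-loop. Its pair transition matrix under $\pi$ is $\widehat P^\pi$, and its action-value function is $\widetilde Q^\pi$. We measure overfitting by

$$\operatorname{Err}(\pi)=\|\widetilde Q^\pi-Q^\pi\|_\infty .$$

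This is the statistical part of the critic's error. Corollary 4.3 transfers the results to the finite-depth critic itself.

### 3.1 Softmax evaluator and greedy loop

The evaluator of Anonymous (2026), with parameters $\theta=(A,c_r,c_p,c_s)$, can be written as

$$G^\pi_\theta(Q)(x)=Q(x)+\sum_y\widehat W_{xy}\,\widehat{\mathbb E}_y\big[c_rR+c_pQ(y)+c_sQ(S',\pi(S'))\big],\qquad \widehat W_{xy}=\frac{N_ye^{A_{xy}}}{\sum_zN_ze^{A_{xz}}}.\tag{1}$$

Its *teacher* has coefficients $(1,-1,\gamma)$ and scores $A_{xy}=\tau\mathbf 1\{x=y\}$, up to row constants, where $0<\tau<\infty$. With $\circ$ denoting the coordinatewise product, the teacher's attention acts by

$$\widehat Wd=\widehat\beta\circ d+(\widehat\mu^\top d)(\mathbf 1-\widehat\beta),\qquad \widehat\beta_x=\frac{(e^\tau-1)\widehat\mu_x}{1+(e^\tau-1)\widehat\mu_x}.\tag{2}$$

When counts are equal, every $\widehat\beta_x$ equals $\beta=(e^\tau-1)/(e^\tau+n-1)$. Put $f=1-\beta$.

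**Algorithm 1** Greedy improvement on a reused record (Anonymous, 2026, without its certificate)

1. Fix $\theta$, a depth $L$, a policy $\pi_0$, and an order for breaking ties, independently of the record.
2. In round $j=0,1,\dots$, start from $Q=0$ and apply $G_\theta^{\pi_j}$ a total of $L$ times, clipping to $[-B,B]^n$ after each application.
3. Call the result $\widehat Q_j$, and let $\pi_{j+1}$ be greedy in it.

In our lower bounds the actions are $0$ and $1$, the initial policy is $\pi_0\equiv0$, and ties go to action $0$.

### 3.2 Sampling assumptions

Give each pair an independent infinite *stack* of i.i.d. outcomes. A **trajectory record** follows a fixed behavior policy and reads the next entry of the appropriate stack at each step. This generates the usual Markov law.

A record is **decoupled** if, conditionally on all counts, its outcomes are independent and have their true laws. One example is a record of i.i.d. transitions. Another is the **balanced record** formed by the first $N$ entries of every stack, for a predetermined $N$. A trajectory that visits every pair at least $N$ times can be *thinned* to this record by deleting later visits.

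## 4 MAIN RESULTS

The first result shows that one greedy step can extract noise from a constant fraction of the state space.

**Theorem 4.1 (Full overfitting on a trajectory).** *Let $\gamma\ge1/2$, $k\ge C$, $n=10k+2$, $L\ge20$, and $n+1\le e^\tau<\infty$. There is an MDP with $5k+1$ states and two actions with the following properties.*

1. *Under uniform behavior, the stationary law on pairs is uniform. The total-variation distance to it after $t$ steps is at most $(7/8)^{\lfloor t/4\rfloor}$.*
2. *For every integer $N\ge(nBLe^\tau)^C$, Algorithm 1 with the teacher and a stationary trajectory of length $m=nN$ satisfies*

$$\mathbb E\operatorname{Err}(\pi_1)\ge c\sqrt{B^3|\mathcal S|/N}.$$

The next result gives the matching upper bound and shows that decoupled records obey a different law.

**Theorem 4.2 (Upper bounds).** *Fix any MDP, parameters $\theta$, round $j$, count $N\ge1$, and $\delta\in(0,1)$. In each case below, with probability at least $1-\delta$, either $\min_xN_x<N$ or*

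$$\operatorname{Err}(\pi_j)\le\sqrt{\frac{32B^3\,[\,d+\log(2n/\delta)\,]}{N}}.\tag{3}$$

*(a) For a trajectory or decoupled record, $d=|\mathcal S|\log|\mathcal A|$. This bound holds for all policies simultaneously.*

*(b) For a decoupled record, $d=6jL^2\log n$.*

*(c) For a decoupled record and the algorithm without clipping, $d=2jL\log n$.*

*Clipping never acts when the teacher is run on a balanced record, so (c) applies to that case.*

Together, the theorems separate the sampling models for the critic that is actually computed.

**Corollary 4.3 (Separation for the deployed critic).** *Let $\gamma\ge1/2$, $k\ge C$, $n=10k+2$, and $N\ge(nB)^C$. Use depth $L=\lceil8B\log N\rceil$ and the teacher with $e^\tau=(n-1)(3+\gamma)B$, as in Anonymous (2026, Corollary A.20). On the task of Theorem 4.1, with $m=nN$,*

$$\mathbb E\|\widehat Q_1-Q^{\pi_1}\|_\infty=\begin{cases}\Theta\big(\sqrt{B^3|\mathcal S|/N}\big)&\text{for a stationary trajectory},\\[2pt] O\big(\sqrt{B^3L\log n/N}\big)&\text{for i.i.d. transitions with the same marginal law}.\end{cases}$$

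*The second bound also holds if the trajectory is thinned to $\lceil8N/9\rceil$ visits per pair whenever this is possible.*

At fixed discount and with $N$ polynomial in $|\mathcal S|$, the two errors differ by a factor $\Omega(\sqrt{|\mathcal S|}/\log|\mathcal S|)$. The last theorem shows that the dependence on computation which remains after thinning is real.

**Theorem 4.4 (Rounds and loops multiply).** *Let $\gamma\ge1/2$, $\tau>0$, $2\le j\le B$, $L\ge Cj$, and $N\ge CBjL$. There is a two-action MDP with $O(jL^2)$ states, ergodic under uniform behavior, on which Algorithm 1 with the teacher and a balanced record satisfies*

$$\mathbb E\operatorname{Err}(\pi_j)\ge c\sqrt{B^3jL/N}.$$

These results concern the critics computed during a run. They do not bound from below the suboptimality after many rounds, and they are consistent with the certificate of Anonymous (2026). Both constructions use small action margins and exact arithmetic. In Corollary 4.3 the margins are inverse polynomial in $N$ at fixed discount. In Theorem 4.4 they are exponentially small.

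## 5 PROOF OUTLINE

**Counts reveal transition noise.** A hub pair moves to each of $k$ leaves with small probability. Each leaf also lies on a deterministic corridor. By flow conservation, the difference between the counts just after and just before the leaf equals its net traffic from the hub, up to one. This difference has constant correlation with the hub's sampling error at that leaf.

**Softmax reads the count difference.** Equation (2) makes the critic depend on the corridor counts. Their common fluctuation is much larger than their difference, so it must be cancelled. We choose three corridor rewards subject to two linear constraints. One creates a tie at the corridor entrance under population counts. The other removes the common fluctuation to first order. The entrance then chooses its action according to the net traffic.

**Greedification amplifies the signal.** During the same greedy step, a state inside the corridor switches to a rewarding self-loop. The nearly tied entrance decision now changes the leaf's value by order $B$. All but one of the leaves align with the hub's noise, so their contributions add.

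**Decoupled outcomes pass through few scalars.** Condition on all counts and on the outcomes at every pair except $x$. The remaining data enter each round through $L$ real numbers. A hyperplane count bounds the number of policies they can produce, and concentration at $x$ is needed only for those policies.

**Delay lines use every scalar.** A depth-$L$ critic on a balanced record sees exactly $L$ steps ahead. States at different distances from the hub can therefore test different leaves in one round. Each answer is stored as a one-round lead in a wave of action switches. The waves reach the leaves in round $j$, delivering order $jL$ answers together.

## 6 CONCLUSION

For softmax policy improvement, coverage and mixing do not make a trajectory equivalent to independent transitions. One greedy step on a trajectory can attain the policy-uniform error. Thinning replaces the number of states by the number of executed loops, and that dependence is sharp up to a logarithm. We leave open whether active clipping can attain the factor $L^2$ in Theorem 4.2(b), and whether the factor $jL$ can be attained with polynomial action margins.

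## REFERENCES

Alekh Agarwal, Sham Kakade, and Lin F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*, 2020.

Anonymous. Constructive softmax training for certified in-context policy improvement. Under review, 2026.

Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Peter L. Bartlett, Vitaly Maiorov, and Ron Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Patrick Billingsley. Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 1961.

Avrim Blum and Moritz Hardt. The ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

Cynthia Dwork, Vitaly Feldman, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Aaron Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

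Gen Li, Yuting Wei, Yuejie Chi, Yuantao Gu, and Yuxin Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. In *NeurIPS*, 2020a.

Gen Li, Yuting Wei, Yuejie Chi, Yuantao Gu, and Yuxin Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. In *NeurIPS*, 2020b.

Gen Li, Laixi Shi, Yuxin Chen, Yuejie Chi, and Yuting Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

Dheeraj Nagaraj, Xian Wu, Guy Bresler, Prateek Jain, and Praneeth Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. In *NeurIPS*, 2020.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

Zixuan Xie, Xinyu Liu, Claire Chen, Shuze Daniel Liu, Rohan Chandra, and Shangtong Zhang. Beyond linear attention: Softmax transformers implement in-context reinforcement learning. arXiv:2605.07333, 2026.

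Ming Yin and Yu-Xiang Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.

## GUIDE TO THE APPENDIX

Appendix A proves the results of Section 4 in order. Appendix B contains four supporting lemmas. The upper bounds use Lemmas B.1 and B.2, Lemma B.3 describes balanced records, and both lower bounds finish with Lemma B.4.

## A MAIN RESULTS

### A.1 Full overfitting on a trajectory

We prove Theorem 4.1. Its assumptions give $\beta\ge1/2$ and $1/f\le e^\tau$. Set $\Xi=nBLe^\tau$ and $p=1/(Bk)$. The exponent in the hypothesis $N\ge\Xi^C$ is chosen last.

#### A.1.1 Transitions and rewards

The states are a hub $h$ and five states $u_i,w_i,v_i,z_i,z_i'$ for each $i\le k$. Let $Z=\{h\}\cup\{z_i,z_i':i\le k\}$.

| State | Successor under action $0$ | Successor under action $1$ |
|---|---|---|
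| $h$ | uniform on $Z$ | each $v_i$ with probability $p$, otherwise $h$ |
| $z_i,z_i'$ | uniform on $Z$ | $u_i$ |
| $u_i$ | $z_i$ | $w_i$ |
| $w_i$ | $v_i$ | $w_i$ |
| $v_i$ | $z_i'$ | $h$ with probability $p$, otherwise $v_i$ |

The transition probabilities into each state sum to two, so the uniform law $\mu$ on pairs is stationary. Three consecutive zero actions take any state to the uniform law on $Z$. The four-step behavior kernel on pairs therefore has a common component of mass $1/8$. This proves part 1.

For $t=1,2,3$, define

$$\phi_t=\mathbb P\{\operatorname{Bin}(L,\beta)\ge t\},\qquad\psi_t=\mathbb P\{\operatorname{Bin}(L-1,\beta)=t-1\}.$$

We have $\psi_2\ge2\psi_1$, $\phi_1\ge\max\{\phi_2,1/2\}$, and $\max_t\psi_t\le\psi_2L/f$. Thus the third coordinate of the cross product $\phi\times\psi$ is at least $\psi_2/4$, and all its coordinates are at most $\psi_2L/f$ in magnitude. Put $\nu=1/20$ and rescale the cross product to obtain $\omega$ with

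$$\omega^\top\phi=\omega^\top\psi=0,\qquad\|\omega\|_\infty=\nu/400,\qquad\omega_3\ge cf/L.\tag{4}$$

Let $\alpha_t=\gamma^{1-t}(\omega_t+\dots+\omega_3)$, so $|\alpha_t|\le\nu/100$. Let $\sigma_i=1/k$ for $i<k$ and $\sigma_k=-(k-1)/k$. The $i$th *corridor* consists of

$$y_1=(u_i,1),\qquad y_2=(w_i,0),\qquad y_3=(v_i,0).$$

Define $q(y_t)=\sigma_i\alpha_t$ on this corridor, and set

$$q(h,1)=q(z_i,1)=q(z_i',1)=q(w_i,1)=\nu,\qquad q(v_i,1)=-(3+1/k)\nu.$$

All other entries of $q$ vanish. A transition from $x$ to $S'$ pays

$$R=q(x)-\gamma q(S',0).\tag{5}$$

Since $\|q\|_\infty\le1/5$, rewards are bounded by one.

Write $P,\widehat P$ for the true and empirical pair kernels under $\pi_0$. The mean reward is $r=(I-\gamma P)q$, and $r(y_t)=\sigma_i\gamma^{1-t}\omega_t$. Moreover,

$$\mu^\top P^tq=0\qquad(t\ge0).\tag{6}$$

For $t=0$, the entries of $q$ sum to zero. For $t\ge1$, the law $\mu^\top P^t$ is supported on action $0$ and is symmetric in $i$, while $\sum_i\sigma_i=0$.

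#### A.1.2 A concentration event

Put $\kappa_x=N_x/N-1$ and $\epsilon=\|\kappa\|_\infty+\|\widehat P-P\|_\infty$, where the matrix norm is the maximum absolute row sum. The covariance of the indicators of $x$ at lag $t$ is at most $n^{-1}(7/8)^{\lfloor t/4\rfloor}$. Hence

$$\operatorname{Var}(N_x)\le CN.\tag{7}$$

Let $N_{xs}$ count transitions from $x$ to $s$. The martingale sum $N_{xs}-N_xP(s\mid x)$ has second moment at most $N$. Separating the cases $N_x\ge N/2$ and $N_x<N/2$ gives

$$\|\widehat P_x-P_x\|_1\le\frac2N\sum_s|N_{xs}-N_xP(s\mid x)|+4|\kappa_x|.$$

It follows that $\mathbb E\epsilon^2\le Cn^3/N$. The event $\mathcal G=\{\epsilon^2\le N^{-3/4}\}$ therefore fails with probability at most $Cn^3N^{-1/4}$. The next two subsections work on $\mathcal G$, where $\epsilon$ is smaller than any required fixed power of $1/\Xi$.

#### A.1.3 Decisions with a constant margin

Define

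$$W=\beta I+f\mathbf 1\mu^\top,\qquad M=I-W(I-\gamma P),\qquad\widehat M=I-\widehat W(I-\gamma\widehat P),\qquad K=fI+\beta\gamma P.$$

By (5), the empirical TD error at $Q$ is $(I-\gamma\widehat P)(q-Q)$. The unclipped iterate after $\ell$ loops is thus exactly $q-\widehat M^\ell q$.

Use the seminorm $\|e\|_{\rm sp}=\max e-\min e$ and its induced operator seminorm. Each of $M,\widehat M,K$ maps constants to constants, and $M$ agrees with $K$ modulo constants. The rows of $P^4$ are identical, so the binomial expansion gives

$$\|K^\ell\|_{\rm sp}\le\mathbb P\{\operatorname{Bin}(\ell,\beta)\le3\}\le\Gamma f^\ell\quad(\ell\le L),\qquad\Gamma=4(L/f)^3.\tag{8}$$

Equation (2) gives

$$\widehat\beta_x-\beta=\frac{\beta f\kappa_x}{1+\beta\kappa_x}=\beta f\kappa_x+O(\epsilon^2).\tag{9}$$

Therefore $D=\widehat M-M$ satisfies $D\mathbf 1=0$ and $\|D\|_{\rm sp}\le C\epsilon$. Since $\|M\|_{\rm sp}\le1$,

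$$\|\widehat M^\ell-M^\ell\|_{\rm sp}\le(1+C\epsilon)^L-1\le1/20.\tag{10}$$

In particular, $\|\widehat M^\ell q\|_{\rm sp}\le4\|q\|_\infty$. Also $\|\widehat Me\|_\infty\le\|e\|_{\rm sp}+\gamma\|e\|_\infty$ for every $e$. Induction gives $\|\widehat M^\ell q\|_\infty\le4B\|q\|_\infty$, so clipping does not act in round $0$.

For $L\ge20$, the probability in (8) at $\ell=L$ is below $1/500$. Using (10) and $\|q\|_{\rm sp}\le5\nu$, we get $\|\widehat Q_0-q\|_{\rm sp}<\nu/2$. At every state other than the $u_i$, the two entries of $q$ differ by at least $0.99\nu$. Hence

$$\pi_1(h)=\pi_1(z_i)=\pi_1(z_i')=\pi_1(w_i)=1,\qquad\pi_1(v_i)=0.\tag{11}$$

It remains to determine $\chi_i=\pi_1(u_i)$.

#### A.1.4 Decisions at the corridor entrances

Expand $(M+D)^L$ in powers of $D$. There are at most $L^a$ products containing $a$ copies of $D$. By (8), each has seminorm at most $\Gamma^{a+1}f^{L-a}(C\epsilon)^a$. Sum the geometric series over $a\ge2$ to obtain, modulo constants,

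$$\widehat Q_0=q-K^Lq-\sum_{\ell<L}K^{L-1-\ell}DM^\ell q+O(\Xi^Cf^L\epsilon^2).\tag{12}$$

The remainder retains the factor $f^L$. This is why a polynomial record length suffices.

By (6), $e_\ell:=M^\ell q$ equals $K^\ell q$. Both $e_\ell$ and $d_\ell:=(I-\gamma P)e_\ell=K^\ell r$ have $\mu$-mean zero, so their sup norms are at most $2\Gamma f^\ell$. In particular, $\widehat\mu^\top d_\ell=O(\epsilon\Gamma f^\ell)$. Equations (2) and (9) now give, modulo constants,

$$\begin{aligned}-De_\ell&=(\widehat W-W)d_\ell-\gamma\widehat W(\widehat P-P)e_\ell\\&=\beta f\,\kappa\circ d_\ell-\beta\gamma(\widehat P-P)e_\ell+O(\Gamma f^\ell\epsilon^2).\end{aligned}\tag{13}$$

Fix $i<k$. The set $\mathcal C=\{(u_i,0)\}\cup(Z\times\{0\})$ is closed under $P$ and $\widehat P$, and $q$ vanishes on it. Thus $e_\ell$ and $d_\ell$ vanish there. The larger set $\mathcal C\cup\{y_1,y_2,y_3\}$ is also closed. On it, $(\widehat P-P)e_\ell=0$, because each row is deterministic or supported in $\mathcal C$. Substituting (13) into (12) yields

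$$\widehat Q_0(u_i,1)-\widehat Q_0(u_i,0)=F_0+\beta f\sum_{t=1}^3F_t\kappa_{y_t}+O(\Xi^Cf^L\epsilon^2),\tag{14}$$

where $F_0=(q-K^Lq)(y_1)$ and $F_t=\sum_{\ell<L}K^{L-1-\ell}(y_1,y_t)\,d_\ell(y_t)$ for $t\ge1$.

The two constraints in (4) give two cancellations. Using $I-K=\beta(I-\gamma P)$ and the binomial identity (19),

$$F_0=\beta\sum_{\ell<L}(K^\ell r)(y_1)=\sigma_i\omega^\top\phi=0,\qquad F_1+F_2+F_3=L(K^{L-1}r)(y_1)=L\sigma_i\omega^\top\psi=0.$$

We also have $K^a(y_1,y_t)=\binom a{t-1}(\beta\gamma)^{t-1}f^{a-t+1}$ and $d_\ell(y_3)=f^\ell r(y_3)$. Consequently,

$$|F_1|\le\Xi^Cf^L,\qquad F_3=\sigma_i\omega_3\binom L3\beta^2f^{L-3}\ge\Xi^{-C}f^L.$$

Let $Y_i$ count transitions from $(h,1)$ to $v_i$, and let $Y_i'$ count those from $(v_i,1)$ to $h$. Entries to and exits from a state differ by at most one along a trajectory. Applying this at $w_i$ and $v_i$ gives

$$|N_{y_1}-N_{y_2}|\le1,\qquad|N_{y_3}-N_{y_2}-(Y_i-Y_i')|\le1.\tag{15}$$

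Since the $F_t$ sum to zero, the sum in (14) equals $[F_3(N_{y_3}-N_{y_2})+F_1(N_{y_1}-N_{y_2})]/N$. Therefore, on $\mathcal G$,

$$\widehat Q_0(u_i,1)-\widehat Q_0(u_i,0)=\frac{\beta fF_3}{N}\Big[Y_i-Y_i'+O(\Xi^CN^{1/4})\Big].\tag{16}$$

#### A.1.5 Alignment with the hub's noise

Let $U_i,U_i'$ count the same outcomes as $Y_i,Y_i'$ among the first $N$ entries of their respective stacks. They are independent $\operatorname{Bin}(N,p)$ variables. Put $s_N=\sqrt{Np}$. Wald's identity (20) and (7) give

$$\mathbb E\big[|Y_i-U_i|+|Y_i'-U_i'|\big]\le Cp\sqrt N=C\sqrt p\,s_N.$$

The sum inside the expectation thus exceeds $p^{1/4}s_N$ with probability at most $Cp^{1/4}$. The Berry–Esseen theorem gives

$$\mathbb P\{|U_i-U_i'|\le2p^{1/4}s_N\}\le C(p^{1/4}+1/s_N).$$

For $N\ge\Xi^C$, the error inside the brackets in (16) is below $p^{1/4}s_N$. Hence $\mathcal G\cap\{\chi_i=\mathbf 1\{U_i>U_i'\}\}$ fails with probability at most $C(p^{1/4}+1/s_N+n^3N^{-1/4})$. For large enough constants in the theorem, this is below the constant $c_0$ of Lemma B.4.

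Finally, telescoping (5) shows that $\Phi(s)=V^{\pi_1}(s)-q(s,0)$ is the expected discounted sum of $q(S_t,\pi_1(S_t))-q(S_t,0)$. By (11), the path from $v_i$ passes through $z_i'$ to $u_i$. It then alternates between $u_i$ and $z_i$ if $\chi_i=0$, and remains at $w_i$ if $\chi_i=1$. Thus

$$\Phi(v_i)=\gamma\nu+\gamma^2\Phi(u_i),\qquad\Phi(u_i)=\begin{cases}\gamma\nu B/(1+\gamma),&\chi_i=0,\\ \sigma_i\alpha_1+\gamma B(\nu-\sigma_i\alpha_2),&\chi_i=1.\end{cases}$$

The second value exceeds the first by at least $\nu B(1/6-1/100)\ge\nu B/7$. For a move from $(h,1)$ to $v_i$, the target $R+\gamma V^{\pi_1}(v_i)$ equals $\nu+\gamma\Phi(v_i)$. Its two possible values are the same for all $i<k$ and differ by at least $\gamma^3\nu B/7\ge B/1120$.

Apply Lemma B.4 with $x=(h,1)$. Its count conditions follow from (7) and from $\epsilon\le1/B$ on $\mathcal G$. This proves Theorem 4.1. □

**Remark A.1 (Learned checkpoints).** For fixed $N$ there are finitely many records, and every action comparison used above is strict. By continuity, the lower bound holds for all parameters in a neighborhood of the teacher. That neighborhood depends on the instance and on $N$, and may be exponentially small in $L$.

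### A.2 Upper bounds

We prove Theorem 4.2. Put $\Lambda=d+\log(2n/\delta)$ and $\lambda=\sqrt{\Lambda/(2BN)}$. If $\lambda>1/(4B)$, the right side of (3) exceeds $2B$ and the claim is immediate. Assume otherwise.

For a fixed pair $x$ and policy $\pi$, let $\xi=R+\gamma V^\pi(S')-Q^\pi(x)$. This variable is centered and bounded by $2B$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, the product of $\exp(\pm\lambda\xi-\lambda^2\xi^2)$ over the recorded visits to $x$ has expectation at most one. On a trajectory it is a supermartingale, and on a decoupled record we condition on the counts. Markov's inequality gives

$$|\widehat{\mathbb E}_x\xi|\le\lambda\widehat{\mathbb E}_x\xi^2+\frac{\Lambda}{\lambda N_x}\tag{17}$$

except with probability $2e^{-\Lambda}$. If a policy satisfies (17) at every pair and $\min_xN_x\ge N$, Lemma B.1 bounds its error by

$$4\lambda B^2+\frac{2B\Lambda}{\lambda N}=\sqrt{32B^3\Lambda/N}.$$

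A union bound over pairs and policies proves (a).

For (c), fix $x$ and condition on all counts and on all outcomes at other pairs. This fixes $\widehat W$ and leaves the outcomes at $x$ independent with their true law. In loop $\ell$, those outcomes enter (1) only through the average with $y=x$. Replace this average by a free real variable $z_\ell$.

For a fixed target policy, the unclipped output is an affine function of $z\in\mathbb R^L$. Its greedy policy is determined by the signs of $n(|\mathcal A|-1)/2$ affine functions. By Lemma B.2, there are at most $n^{2L}$ possible next policies. Iterating from $\pi_0$ gives a set $\Pi_x$ of at most $n^{2jL}$ policies that contains $\pi_j$ and is determined by the conditioning.

Thus (17) holds at $x$ for every member of $\Pi_x$, except with probability $\delta/n$. Take a union over $x$. Since $\pi_j$ belongs to every $\Pi_x$, this proves (c).

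For (b), fix the clipping patterns of the earlier loops. The next raw iterate is then affine in $z$, and its clipping pattern is determined by $2n$ affine signs. Each loop multiplies the number of patterns by at most $(4n+1)^L\le n^{4L}$. One round therefore has at most $n^{4L^2+2L}\le n^{6L^2}$ possible outputs, and the same argument applies. The last assertion of the theorem follows from Lemma B.3. □

### A.3 Separation for the deployed critic

We prove Corollary 4.3. Its choices satisfy the hypotheses of Theorem 4.1 after increasing the exponent $C$. Let $\mathcal V$ be the event that every count is at least $\lceil8N/9\rceil$. Under either sampling model, (7) holds and gives $\mathbb P(\mathcal V^c)\le Cn/N$. All errors are at most $2B$, so $\mathcal V^c$ contributes at most $CBn/N$ to their expectations. This is negligible compared with $\sqrt{B^3/N}$.

On $\mathcal V$, all three records have $\widehat\mu_x\ge8/(9n)$. Since $e^\tau\ge3nB$,

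$$1-\widehat W_{xx}\le\frac1{e^\tau\widehat\mu_x}\le\frac3{8B},\qquad\|I-\widehat W+\gamma\widehat W\widehat P^\pi\|_\infty\le\gamma+\frac3{4B}=1-\frac1{4B}.$$

The teacher fixes $\widetilde Q^\pi$. Clipping also fixes it and is nonexpansive. Hence $\|\widehat Q_1-\widetilde Q^{\pi_1}\|_\infty\le B/N^2$, and it suffices to estimate $\operatorname{Err}(\pi_1)$.

For the trajectory, use Theorem 4.1 and integrate the tail bound in Theorem 4.2(a). For the other two records, the fixed point in round $0$ is $q$. Contraction keeps the raw iterates within $2\|q\|_\infty<B$ of zero, so clipping does not act. Integrating Theorem 4.2(c), with count $\lceil8N/9\rceil$, completes the proof. □

### A.4 Rounds and loops multiply

We prove Theorem 4.4. By Lemma B.3, greedification compares the *truncated returns* $\sum_{t<L}g_t(\widehat P^\pi)^t\widehat r$, with $0<g_t\le1$ for $t<L$.

**Construction.** Take one leaf for each pair $(t,e)$ with $0\le t\le j-2$ and $1\le e\le\lfloor L/2\rfloor$. Number them $i=1,\dots,k$ in lexicographic order, so that $k=\Theta(jL)$. For leaf $i=(t,e)$, set

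$$t_i=t,\qquad D_i=j+e,\qquad\ell_i=L-5-D_i\ge0,\qquad\eta_i=\eta^{k+2-i}.$$

Here $0<\eta<\min\{g_{L-1},c_0\}/(4N+4j)$, with $c_0$ from Lemma B.4. Let $p=1/(Bk)$. Unspecified rewards are zero.

1. *Sink and prize.* Action $0$ is a self-loop at both states, paying zero at the sink and one at the prize. Action $1$ pays $-1$ at both. From the prize it leads to the sink. From the sink it enters a forced path of $L$ states that ends with a uniform jump over all states.
2. *Hubs.* At each of $h,h'$, action $0$ moves to each leaf with probability $p$ and otherwise stays. Action $1$ pays $-1$ and leads to the sink. Forced paths of length $L$, called delay lines, lead into $h$ and $h'$.
3. *Query paths.* Leaf $i$ has states $a_{i,D_i},\dots,a_{i,0}$. Both actions at $a_{i,0}$ pay $\eta_i$ and lead to the sink. For $1\le b\le t_i$, action $1$ at $a_{i,b}$ leads to $a_{i,b-1}$ and action $0$ leads to the sink. For $b>t_i$, both actions lead to $a_{i,b-1}$.
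4. *Relays.* Leaf $i$ is the last state $s_{i,j}$ of a sequence $s_{i,0},\dots,s_{i,j}$. Action $1$ at $s_{i,b}$ leads to $s_{i,b-1}$, where $s_{i,-1}$ is the prize. It pays $-\eta$, except at the *comparator* $s_{i,t_i+1}$, where it pays zero.

Action $0$ at a relay state leads to the sink, with three exceptions.

| State | Successor under action $0$ |
|---|---|
| $s_{i,t_i}$ | the delay state at distance $\ell_i$ from $h$ |
| $s_{i,t_i+1}$ | the delay state at distance $\ell_i+1$ from $h'$ |
| $s_{i,j}$ | $a_{i,D_i}$ |

There are $O(kL)=O(jL^2)$ states. Every state can reach the sink, which has a self-loop and can reach every state. Uniform behavior is therefore ergodic.

**The switching schedule.** Call $s_{i,b}$ *connected* under a policy if that policy takes action $1$ at $s_{i,0},\dots,s_{i,b}$. The prize is always connected. We show by induction that the following statements hold in rounds $t=0,\dots,j-1$.

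- The sink, prize, and hubs keep action $0$, and $\pi_t$ takes action $0$ at every leaf.
- Query path $i$ reaches its reward under $\pi_t$ exactly when $t\ge t_i$.
- A relay state selects action $1$ if that action leads to a state connected under $\pi_t$. A relay state other than a comparator selects it only in this case.

The third statement in earlier rounds implies that connected states stay connected. It also implies that every non-comparator taking action $1$ is connected.

While no leaf takes action $1$, a path from a hub collects at most one query reward and nothing else. Action $0$ at a hub or relay state therefore has truncated return in $[0,\eta^2]$. Action $1$ at a hub, the prize, or the sink has truncated return $-g_0$. At the sink this uses the fact that the uniform jump lies beyond the $L$ visible steps. These four states thus keep action $0$.

On a query path, $a_{i,b}$ with $1\le b\le t_i$ is tied until its successor $a_{i,b-1}$ reaches the reward. It takes action $1$ from $\pi_b$ onward. This proves the second statement.

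An action leading to a connected state has truncated return at least $g_{j+1}-(j+1)\eta>\eta^2$. From an unconnected relay state, the policy takes action $0$ immediately or after one free comparator move. At a non-comparator, an action leading to such a state has truncated return at most $-g_0\eta+\eta^2<0$. This proves the third statement.

Consequently $s_{i,t_i}$ first becomes connected under $\pi_{t_i+1}$. Let $\chi_i$ be the comparator's action under that policy. The comparator is first connected under $\pi_{t_i+1}$ if $\chi_i=1$, and under $\pi_{t_i+2}$ otherwise. Connection then advances by one state per round. No leaf switches before $\pi_j$, which closes the induction, and

$$\pi_j(s_{i,j})=\chi_i.\tag{18}$$

**The comparison.** Let $U_i,U_i'$ count the recorded moves to leaf $i$ from $(h,0)$ and $(h',0)$. In round $t_i$, actions $1$ and $0$ at the comparator reach $h$ and $h'$, respectively, at time $\ell_i+2$. Query reward $i'$ can then be collected no earlier than time $L-1+D_{i'}-D_i$. It is collected at that time only if the hub moves directly to leaf $i'$.

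For $i'>i$, either the query path does not yet reach its reward or that reward is out of sight. Rewards with $i'<i$ contribute a total in $[0,\eta\eta_i]$ to each action. The difference of the two truncated returns is therefore

$$\eta_i\big[g_{L-1}(U_i-U_i')/N+\vartheta\big],\qquad|\vartheta|\le\eta<g_{L-1}/N.$$

Thus $\chi_i=\mathbf 1\{U_i>U_i'\}$ whenever $U_i\ne U_i'$. By Berry–Esseen, equality has probability at most $C/\sqrt{Np}$.

**Conclusion.** By (18), leaf $i$ follows a deterministic path under $\pi_j$, with value $\gamma^{j+1}B\chi_i$ up to an error $(j+1)\eta$. Since $j\le B$ and $B\ge2$, we have $\gamma^{j+2}\ge1/16$. Apply Lemma B.4 with $x=(h,0)$, $\Delta=\gamma^{j+2}B$, and $\mathcal G=\{\sum_iU_i\le2N/B\}$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le B/N$. The assumptions $L\ge Cj$ and $N\ge CBjL$ supply the remaining conditions. □

## B SUPPORTING RESULTS

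### B.1 From empirical TD errors to value errors

**Lemma B.1.** *Let $0<\lambda\le1/(4B)$ and $b\ge0$. Suppose every pair is visited and $\xi=R+\gamma V^\pi(S')-Q^\pi(x)$ satisfies $|\widehat{\mathbb E}_x\xi|\le\lambda\widehat{\mathbb E}_x\xi^2+b$ for every $x$. Then $\operatorname{Err}(\pi)\le4\lambda B^2+2Bb$.*

*Proof.* Write $Q=Q^\pi$, $\zeta(x)=\widehat{\mathbb E}_x\xi$, and $Y=R+\gamma V^\pi(S')$. Since $1+2\gamma B\le2B$, we have $Y^2\le2B+\gamma V^\pi(S')^2$. With squares taken coordinatewise,

$$\widehat{\mathbb E}\xi^2=\widehat{\mathbb E}Y^2-Q^2-2Q\circ\zeta\le2B\mathbf 1-(I-\gamma\widehat P^\pi)Q^2+2B|\zeta|.$$

Substitute this in the hypothesis and use $2\lambda B\le1/2$ to get

$$|\zeta|\le(4\lambda B+2b)\mathbf 1-2\lambda(I-\gamma\widehat P^\pi)Q^2.$$

Now $\widetilde Q^\pi-Q=(I-\gamma\widehat P^\pi)^{-1}\zeta$, and the inverse is nonnegative with row sums $B$. Apply it to the last inequality and discard $-2\lambda Q^2$. □

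### B.2 Counting sign patterns

**Lemma B.2.** *Any $a$ affine functions on $\mathbb R^L$ realize at most $(2a+1)^L$ sign patterns in $\{-,0,+\}^a$.*

*Proof.* This is the standard count of faces in a hyperplane arrangement. Let $H(a,L)$ be the maximum, so $H(0,L)=H(a,0)=1$. A new hyperplane splits a face into at most three parts, and it splits only faces that it meets. Hence $H(a,L)\le H(a-1,L)+2H(a-1,L-1)$. Induction gives the bound. □

### B.3 The teacher on a balanced record

For any square matrix $P$ and $K=fI+\beta\gamma P$,

$$\beta\sum_{\ell<L}K^\ell=\sum_{t<L}g_tP^t,\qquad g_t=\gamma^t\,\mathbb P\{\operatorname{Bin}(L,\beta)>t\}.\tag{19}$$

Indeed, $\binom\ell t\beta^{t+1}f^{\ell-t}$ is the probability that success number $t+1$ occurs at trial $\ell+1$.

**Lemma B.3.** *On a balanced record with empirical mean rewards $\widehat r$, clipping never acts on the teacher's iterates. The output is $\sum_{t<L}g_t(\widehat P^\pi)^t\widehat r$ plus a constant vector.*

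*Proof.* Put $K=fI+\beta\gamma\widehat P^\pi$. By (2) and induction, the unclipped iterates are

$$Q_\ell=\beta\sum_{a<\ell}K^a\widehat r+b_\ell\mathbf 1,\qquad b_0=0,\qquad b_{\ell+1}=\gamma b_\ell+f\widehat\mu^\top K^\ell\widehat r.$$

Thus $\widehat r\mapsto Q_\ell$ is a linear map with nonnegative entries. It sends $\mathbf 1$ to $B(1-\gamma^\ell)\mathbf 1$, because $\widehat W$ and $\widehat P^\pi$ are stochastic. Hence $\|Q_\ell\|_\infty\le B$. Equation (19) gives the stated output. □

### B.4 Aligned leaves force a large error

The count $N_x$ is a bounded stopping time for the stack of $x$, once all other randomness is revealed. Suppose an outcome has probability $p$, occurs $Y$ times in the record, and occurs $U$ times among the first $N$ stack entries. Wald's identities, applied between $N_x\wedge N$ and $N_x\vee N$, give

$$\mathbb E|Y-U|=p\,\mathbb E|N_x-N|,\qquad\mathbb E\big[(Y-pN_x)-(U-pN)\big]^2\le p\,\mathbb E|N_x-N|.\tag{20}$$

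**Lemma B.4.** *There is an absolute constant $c_0>0$ such that the following holds for trajectory and balanced records. Let $k\ge1/c_0$, $p=1/(Bk)$, and $s_N=\sqrt{Np}\ge1/c_0$. Suppose $x=(h,a)$ moves to each of $v_1,\dots,v_k$ with probability $p$ and otherwise returns to $h$, with reward $R(x,S')$. Let $Y_i,U_i$ count moves to $v_i$ as in (20), and let $U_i'\sim\operatorname{Bin}(N,p)$ be independent of $U_i$.*

*Suppose $\mathbb E|N_x-N|\le c_0^2N$, and an event $\mathcal G$ and random bits $\chi_i$ satisfy*

$$\mathbb P\big(\mathcal G\cap\{\chi_i=\mathbf 1\{U_i>U_i'\}\}\big)\ge1-c_0\qquad(i<k).$$

*Let $\pi$ be a random policy, put $T_i=R(x,v_i)+\gamma V^\pi(v_i)$, and assume that on $\mathcal G$:*

1. *every pair is visited, $N_x\le2N$, and $\sum_iY_i\le2N_x/B$;*
2. *$\pi(h)=a$, and from each $v_i$ the policy meets only pairs with deterministic outcomes;*
3. *$|T_i-T_*-\Delta\chi_i|\le c_0B$ for $i<k$, where $|T_*|\le B$ and $\Delta\ge B/2000$ are deterministic.*

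*Then $\mathbb E\operatorname{Err}(\pi)\ge c\sqrt{B^3k/N}$.*

*Proof.* Put $T_0=R(x,h)+\gamma Q^\pi(x)$. All the $T_i$ have magnitude at most $B$. On $\mathcal G$, empirical and true values agree at the leaves. Subtracting the two Bellman equations at $x$ gives

$$\big(1-\gamma\widehat P(h\mid x)\big)\big(\widetilde Q^\pi(x)-Q^\pi(x)\big)=\frac{\Omega}{N_x},\qquad\Omega=\sum_{i=1}^k(Y_i-pN_x)(T_i-T_0).$$

The first factor is at most $3/B$ by condition 1. Therefore $\operatorname{Err}(\pi)\ge B\mathbf 1_{\mathcal G}\Omega/(6N)$.

Write $\xi_i=U_i-Np$. We simplify $\mathbb E[\mathbf 1_{\mathcal G}\Omega]$ in four steps.

- Replacing every $Y_i-pN_x$ by $\xi_i$ costs at most $2c_0Bks_N$, by (20).
- Removing the term $i=k$ costs at most $2Bs_N$.
- Replacing each remaining $T_i$ by $T_*+\Delta\chi_i$ costs at most $c_0Bks_N$.
- Removing $(T_*-T_0)\sum_{i<k}\xi_i$ costs at most $2B\sqrt k\,s_N$, since the sum is a centered binomial variable.

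It follows that

$$\mathbb E[\mathbf 1_{\mathcal G}\Omega]\ge\Delta\sum_{i<k}\mathbb E[\mathbf 1_{\mathcal G}\chi_i\xi_i]-Bks_N\big(3c_0+4/\sqrt k\big).$$

As $p\to0$ and $s_N\to\infty$, the pair $(\xi_i,U_i'-Np)/s_N$ converges in law to two independent standard normals. Its second moments are bounded, so

$$\mathbb E[\mathbf 1\{U_i>U_i'\}\xi_i]/s_N\longrightarrow\frac1{2\sqrt\pi}>\frac14,$$

where $\pi$ in this display is the numerical constant. For sufficiently small $c_0$, the Cauchy–Schwarz inequality now gives

$$\mathbb E[\mathbf 1_{\mathcal G}\chi_i\xi_i]\ge(1/4-\sqrt{c_0})s_N\ge s_N/5.$$

Decreasing $c_0$ if necessary yields $\mathbb E[\mathbf 1_{\mathcal G}\Omega]\ge cBks_N$. Multiplying by $B/(6N)$ and substituting $s_N=\sqrt{N/(Bk)}$ proves the lemma. □
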